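\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amssymb,mathtools,bm}
\usepackage[noadjust]{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Koopman-based Predictive Tracking Control with Minimax Ultimate Error on a Given Safe Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Predictive controllers built on a Koopman linear model are known to confine the tracking error of a constrained nonlinear system to some neighborhood when the modeling errors are bounded. We give a controller that makes this neighborhood as small as possible. The design needs a convex robust invariant set of lifted states and inputs with a positive margin. It solves two convex programs per time step and stores one new linear constraint. For a constant reference, its ultimate tracking error is at most the minimax value for the set of modeling errors that actually occur. No causal controller confined to the same invariant set can guarantee less for the lifted model against all sequences of these errors, even if it is told the error set in advance. The upper bound extends to bounded time-varying references with finitely many observed modes, and so does its optimality when the modes are strongly connected. For a Lipschitz lifting of a system with $n_x$ states and $n_u$ inputs, the value is exceeded by more than $\eps$ at only $O(\eps^{-(n_x+n_u+2)})$ time steps. This exponent does not involve the lifted dimension, and its linear growth in $n_x$ is unavoidable. For constant references, a scaled version of the controller also satisfies an exponential input-to-state stability estimate while keeping the minimax worst-case error.
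\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{odels} learned from data are now routinely used to control nonlinear systems. Such models are never exact, so the accuracy that a controller can extract from an imperfect model is a basic design question.

The Koopman approach lifts the state through a nonlinear map, often a neural network, and fits linear dynamics in the lifted space. Model predictive control (MPC) can then be carried out by convex optimization \cite{korda}. The lifted dimension is usually large, however, and the remaining error is often known only through a coarse bound.

Several robust tracking results are available. In \cite{limon}, tubes were combined with artificial steady states for linear systems, and a nonlinear counterpart was given in \cite{polver}. In \cite{wang}, Wang, Yang, Pu and Manzie proposed a Koopman tracking MPC (KTMPC). Their main result \cite[Theorem~2]{wang} states that, for piecewise constant references, the closed loop is input-to-state stable (ISS), so that the output approaches a neighborhood of the optimal reachable steady output. Its hypotheses include uniqueness of steady states and a weak controllability constant of at most $(1+\sqrt5)/2$ times the smallest state weight. In \cite{dejong}, ISS was proved for tube MPC with bilinear Koopman models. None of these theorems asserts that the neighborhood is the smallest possible. Exact convergence has been obtained from additional structure, such as proportional error bounds \cite{schimperna,shang,higuchi}, a disturbance generator \cite{brandle} or a linear parametrization \cite{kohler}.

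The size of the neighborhood has also been optimized directly. In \cite{rakovic,badalamenti}, this was done within a parametrized family of invariant sets, and in \cite{gao} the disturbance set of a rigid tube was learned online. Linear feedback can be suboptimal for peak criteria \cite{stoorvogel}. In \cite{blanchini95,shamma}, the optimum over nonlinear state feedback was approached by offline set iterations. These require the disturbance set in advance and would have to be carried out in the whole lifted space. In \cite{sokolov}, near-optimal adaptive rejection of bounded disturbances was obtained for unconstrained scalar plants.

The contribution of this paper is a KTMPC scheme for which the unspecified neighborhood of \cite[Theorem~2]{wang} is replaced by the minimax one. We assume only bounded errors and a convex safe set with a positive margin. The comparison class consists of all causal controllers for the lifted model that stay in this set and know beforehand which errors will occur, though not their order. The optimum is attained exactly, for every such error set, by one controller that never computes an optimal invariant set. For a Lipschitz lifting, the number of transient violations has an exponent set by the original dimension rather than the lifted one. To our knowledge, these guarantees are not available for any earlier constrained tracking scheme.

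We borrow several tools. Lower approximation of a value function by cuts is dual dynamic programming \cite{pereira,georghiou}, whose complexity was bounded by covering arguments in \cite{lan}. Optimistic worst-case updates along the observed trajectory appear in \cite{heger}, and the use of the smallest level consistent with the data appears in \cite{sokolov}. The set recursion and the set-induced Lyapunov functions are those of \cite{bertsekas,blanchini94}. The new elements are cuts taken jointly in the state and the error level, the extraction of a lower bound on the optimum from their slopes, and a counting argument for an undiscounted peak criterion.

Section~\ref{s:problem} states the problem and Section~\ref{s:mpc} presents the controller. Its closed-loop properties and the matching lower bounds are given in Section~\ref{s:analysis}. Section~\ref{s:examples} contains analytical examples and Section~\ref{s:conclusion} concludes.

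\paragraph*{Notation}
We write $\|\cdot\|$ for the 2-norm and the induced matrix norm, and $\ball$ for the closed unit ball. The symbols $\oplus$ and $\ominus$ stand for the Minkowski sum and the Pontryagin difference. For a compact convex set $\cW\ni0$ and $w\in\cW$, let $|w|_{\cW}=\min\{t\ge0:w\in t\cW\}$.

\section{Problem Statement and Preliminaries}\label{s:problem}

We study an unknown, possibly time-varying system
\begin{equation}\label{eq:plant}
x(k+1)=f(k,x(k),u(k)),\qquad y(k)=Cx(k),
\end{equation}
with measured state. The constraints are $x(k)\in\cX\subset\mathbb R^{n_x}$ and $u(k)\in\cU\subset\mathbb R^{n_u}$, with $\cX$ and $\cU$ compact and convex. The reference $y_t(k)$ is bounded and is known at time $k$. The tracking error is $e(k)=y(k)-y_t(k)$. An output weight can be absorbed into $C$ and $y_t$.

\subsection{Koopman Linear Model}

A lifting $z=\bm\psi(x)\in\mathbb R^{n_z}$ and matrices $A,B,C_x$ are given. As in \cite{wang}, the modeling errors $w$ and $v$ are defined by
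\begin{subequations}\label{eq:model}
\begin{align}
z(k+1)&=Az(k)+Bu(k)+w(k),\\
x(k)&=C_xz(k)+v(k).
\end{align}
\end{subequations}
With $C_y=CC_x\ne0$ and $\nu(k)=Cv(k)-y_t(k)$, we have
\begin{equation}\label{eq:error}
e(k)=C_yz(k)+\nu(k).
\end{equation}

\begin{assumption}[Bounded Errors]\label{a:bounded}
There are compact convex sets $\cW\ni0$ and $\cV$ such that $w(k)\in\cW$ and $v(k+1)\in\cV$ whenever $(x(k),u(k))\in\cX\times\cU$.
\end{assumption}

\subsection{Safe Sets}

Fix a compact convex set $\cZ$ with $C_x\cZ\oplus\cV\subseteq\cX$. Let $\cS\subseteq\cZ\times\cU$ be nonempty, compact and convex, and let $\Omega$ be its projection onto $z$. We call $\cS$ \emph{safe with margin} $\delta\ge0$ if
\begin{equation}\label{eq:safe}
(Az+Bu)\oplus\cW\oplus\delta\ball\subseteq\Omega,\qquad\forall(z,u)\in\cS.
\end{equation}

\begin{assumption}[Safe Set]\label{a:safe}
A safe set $\cS$ with margin $\delta>0$ is given, $x(0)\in\cX$ and $z(0)\in\Omega$.
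\end{assumption}

We fix $\Delta\ge\operatorname{diam}\Omega$ and set
\begin{equation*}
\tau=\delta/\Delta\in(0,\tfrac12],\qquad\theta=1-\tau,\qquad c=\|C_y\|\Delta .
\end{equation*}

\begin{remark}
The set $\cS$ may be given implicitly. For instance, it may consist of the state-input pairs admitted by a feasible tube MPC \cite{limon} designed for $\cW\oplus\delta\ball$. Some such invariance is needed, and the terminal equality constraint of \cite{wang} does not supply it. In the numerical example there, $z_1(k+1)=-0.1z_1(k)+w_1(k)$, so that constraint can be met only when $z_1(k)=0$.
\end{remark}

\subsection{Optimal Reachable Radius}

The controller may observe a \emph{mode} $\sigma(k)$ from a finite set $\Sigma$ before choosing $u(k)$. Examples are the phase of a periodic reference, the index of the current setpoint, or the cell of a partition that contains $x(k)$. Nothing is assumed about how the modes evolve. For a constant reference one can take a single mode and ignore $\sigma$.

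Each transition produces a \emph{record}
\begin{equation*}
d(k)=\big(\sigma(k),w(k),\nu(k+1),\sigma(k+1)\big).
\end{equation*}
Let $\cE_k=\{d(i):i<k\}$ and $\cE_\infty=\bigcup_k\cE_k$. All sets of records below are bounded and have $w\in\cW$.

\begin{definition}\label{d:radius}
A level $\gamma\ge0$ is \emph{sustainable} for $(\cS,\cE)$ if there are nonempty compact sets $\cR_\sigma\subseteq\Omega$, $\sigma\in\Sigma$, with the following property. For each $z\in\cR_\sigma$ there is $u$ with $(z,u)\in\cS$ such that, for all $(\sigma,w,\nu,\sigma')\in\cE$, the point $z^+=Az+Bu+w$ satisfies
\begin{equation}\label{eq:sustain}
z^+\in\cR_{\sigma'},\qquad\|C_yz^++\nu\|\le\gamma .
\end{equation}
The \emph{optimal reachable radius} $\rho(\cS,\cE)$ is the infimum of the sustainable levels.
\end{definition}

The choice $\cR_\sigma=\Omega$ shows that $\rho$ is finite. It is nondecreasing in $\cE$ and nonincreasing in $\cS$. Theorem~\ref{t:lower} shows that it is a limit for every causal controller. Our target is
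\begin{equation*}
\rho^*=\rho(\cS,\cE_\infty).
\end{equation*}
The controller knows neither $\cE_\infty$ nor $\rho^*$.

\section{Koopman-based Tracking MPC}\label{s:mpc}

In place of an artificial steady state, the controller optimizes an artificial error level $\gamma$. It stores a number $\ell_k$, which will be a lower bound on $\rho^*$, and one terminal cost $J^k_\sigma(m,\gamma)$ per mode. Each terminal cost is the maximum of zero and finitely many affine functions that are nonincreasing in $\gamma$. For $k=0,1$, we set $\ell_k=0$ and $J^k_\sigma=0$.

\subsection{Tracking MPC Formulation}

At time step $k$, we solve
\begin{subequations}\label{eq:mpc}
\begin{align}
\underset{u,\gamma}{\mathrm{minimize}}\quad&\gamma\\
\text{subject to}\quad&(z(k),u)\in\cS,\label{eq:mpc-safe}\\
&\|e(k)\|-\gamma\le\gamma-\ell_k,\label{eq:mpc-error}\\
&J^k_{\sigma(k)}(Az(k)+Bu,\gamma)\le\theta(\gamma-\ell_k).\label{eq:mpc-terminal}
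\end{align}
\end{subequations}
Constraint \eqref{eq:mpc-safe} ensures safety and contains any multi-step predictions used to describe $\cS$. Constraint \eqref{eq:mpc-error} bounds the present excess over the level by the gap $\gamma-\ell_k$. Constraint \eqref{eq:mpc-terminal} asks the estimated future excess to be smaller by the factor $\theta$.

Let $(u(k),\gamma_k)$ be any minimizer. We apply $u(k)$ and write
\begin{equation*}
m_k=Az(k)+Bu(k),\qquad g_k=\gamma_k-\ell_k .
\end{equation*}

\subsection{Terminal Cost Update}

On $\Omega\times\mathbb R$, define
\begin{multline}\label{eq:F}
F_k(z,\gamma)=\max\Big\{\|C_yz+\nu(k)\|-\gamma,\\
\theta^{-1}\min_{u:(z,u)\in\cS}J^k_{\sigma(k)}(Az+Bu,\gamma)\Big\}.
\end{multline}
This function is finite, nonnegative, jointly convex and nonincreasing in $\gamma$. For $k\ge1$, let $(a_k,-b_k)$ be any subgradient of $F_k$ at $(z(k),\gamma_k)$. Monotonicity gives $b_k\ge0$. We form the cut
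\begin{equation}\label{eq:cut}
L_k(m,\gamma)=g_k+a_k^\top(m-m_{k-1})-b_k(\gamma-\gamma_k)
\end{equation}
and update
\begin{subequations}\label{eq:update}
\begin{align}
&J^{k+1}_{\sigma(k-1)}=\max\{J^k_{\sigma(k-1)},L_k\},\\
&\ell_{k+1}=\min\{\ell\ge\ell_k:g_k+\delta\|a_k\|+b_k(\gamma_k-\ell)\le c\}.\label{eq:ell}
\end{align}
\end{subequations}
The terminal costs of the other modes are unchanged. The idea behind \eqref{eq:ell} is that, at a sustainable level, a cut cannot exceed $c$ within distance $\delta$ of $m_{k-1}$. A steep cut therefore proves that low levels are unsustainable.

\begin{remark}
A subgradient is obtained from the multipliers of the inner minimization in \eqref{eq:F}. Each step thus takes two convex programs with at most $k$ cuts. Both are linear programs if $\cS$ is a polytope.
\end{remark}

\subsection{Constraint Scaling Approach}\label{s:scaled}

For a constant reference and one mode, the following variant also bounds the state during the transient. Choose $\Gamma\ge1$ and a steady pair $(z_s,u_s)\in\cS$, that is, $z_s=Az_s+Bu_s$. Such pairs exist by Appendix~\ref{ap:iss}. For $\alpha\in[0,1]$, let
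\begin{equation*}
\cS_\alpha=(1-\alpha)(z_s,u_s)\oplus\alpha\cS .
\end{equation*}
Let $\mu(k)=\max_{i<k}|w(i)|_{\cW}$, with $\mu(0)=0$. Let $\beta(k)$ be the smallest element of $\{0\}\cup\{2^{-j}:j=0,1,\dots\}$ that is at least $\min\{1,\Gamma\mu(k)\}$. Set
\begin{equation*}
\alpha(k)=\max\{\theta^k\alpha_0,\beta(k)\},\quad
\alpha_0=\min\{1,\|z(0)-z_s\|/\delta\}.
\end{equation*}
The \emph{scaled controller} runs \eqref{eq:mpc}--\eqref{eq:update} with $(\cS,\delta,\Delta)$ replaced by $(\cS_{\alpha(k)},\alpha(k)\delta,\alpha(k)\Delta)$. It restarts, as at time zero, whenever $\alpha(k)$ changes. If $\alpha(k)=0$, it applies $u_s$.

\section{Analysis of Closed-loop Properties}\label{s:analysis}

We first associate a Lyapunov function with each sustainable level. It is used only in the analysis, as an upper bound for the cuts.

\subsection{Lyapunov Candidate Functions}

\begin{lemma}\label{l:geometry}
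If $p\in\Omega$ and $q\oplus\delta\ball\subseteq\Omega$, then $q=(1-\theta)p+\theta q'$ for some $q'\in\Omega$.
\end{lemma}

\begin{proof}
The case $q=p$ is trivial. Otherwise, the point $\hat q=q+\delta(q-p)/\|q-p\|$ lies in $\Omega$, and $q=p+t(\hat q-p)$ with $t=1-\delta/\|\hat q-p\|\le\theta$. Take $q'=p+(t/\theta)(\hat q-p)$.
\end{proof}

Let the sets $\cR_\sigma$ sustain a level $\bar\gamma$ for $(\cS,\cE)$. For $z\in\Omega$ and $m\in\Omega\ominus\cW$, define
\begin{align*}
V_\sigma(z)&=c\min\{\lambda\in[0,1]:z\in(1-\lambda)\cR_\sigma\oplus\lambda\Omega\},\\
\bar J_\sigma(m)&=\sup\max\{\|C_y(m+w)+\nu\|-\bar\gamma,\;V_{\sigma'}(m+w)\}.
\end{align*}
The supremum is over the records $(\sigma,w,\nu,\sigma')\in\cE$ that start in mode $\sigma$, and is zero if there are none.

\begin{lemma}\label{l:lyapunov}
Under Assumption~\ref{a:safe}, $0\le\bar J_\sigma\le c$ on $\Omega\ominus\cW$. Moreover, for each $\sigma$ and $z\in\Omega$ there is $u$ with $(z,u)\in\cS$ and
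\begin{equation}\label{eq:decrease}
\bar J_\sigma(Az+Bu)\le\theta V_\sigma(z).
\end{equation}
\end{lemma}

\begin{proof}
(i) \textbf{Bounds:} Clearly $0\le V_{\sigma'}\le c$. Since $\cR_\sigma$ is nonempty, \eqref{eq:sustain} gives for each record a point $p^+\in\Omega$ with $\|C_yp^++\nu\|\le\bar\gamma$. As $m+w\in\Omega$, it follows that $\|C_y(m+w)+\nu\|\le\bar\gamma+c$.

(ii) \textbf{Decrease:} Write $z=(1-\lambda)p+\lambda q$ with $p\in\cR_\sigma$, $q\in\Omega$ and $c\lambda=V_\sigma(z)$. Take $u_p$ from Definition~\ref{d:radius} and any $u_q$ with $(q,u_q)\in\cS$. Then $u=(1-\lambda)u_p+\lambda u_q$ gives $(z,u)\in\cS$. For a record starting in $\sigma$, let $p^+=Ap+Bu_p+w$ and $q^+=Aq+Bu_q+w$. By \eqref{eq:safe}, Lemma~\ref{l:geometry} applies to $p^+$ and $q^+$, so
\begin{equation*}
Az+Bu+w=(1-\theta\lambda)p^++\theta\lambda q',\qquad q'\in\Omega .
\end{equation*}
Since $p^+$ satisfies \eqref{eq:sustain}, both terms in $\bar J_\sigma(Az+Bu)$ are at most $\theta\lambda c$.
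\end{proof}

\subsection{Theoretical Results}

\begin{theorem}[Recursive Feasibility]\label{t:rf}
Let Assumptions~\ref{a:bounded}--\ref{a:safe} hold. For every bounded reference and every mode sequence, the controller \eqref{eq:mpc}--\eqref{eq:update} is well defined at all times and $(x(k),u(k))\in\cX\times\cU$. Furthermore,
\begin{equation}\label{eq:certificate}
\ell_k\le\rho(\cS,\cE_k)\le\rho^*,\qquad\|e(k)\|\le\ell_k+2g_k .
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:rf}.
\end{proof}

The main result is that the gap $g_k$ vanishes. Let $\mathcal N(t)$ be the least number of sets of diameter at most $t$ that cover
\begin{equation}\label{eq:P}
\{A\bm\psi(x)+Bu:x\in\cX,\ (\bm\psi(x),u)\in\cS\}.
\end{equation}
This set is bounded, so $\mathcal N(t)=O(t^{-n_z})$ as $t\to0$. If $\bm\psi$ is Lipschitz on $\cX$, the set lies in a Lipschitz image of $\cX\times\cU$, so also $\mathcal N(t)=O(t^{-(n_x+n_u)})$.

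\begin{theorem}[Convergence to the Optimal Neighborhood]\label{t:main}
Let Assumptions~\ref{a:bounded}--\ref{a:safe} hold. For every bounded reference and every mode sequence, the system \eqref{eq:plant} with the controller \eqref{eq:mpc}--\eqref{eq:update} satisfies
\begin{equation}\label{eq:main}
\limsup_{k\to\infty}\|y(k)-y_t(k)\|\le\rho(\cS,\cE_\infty).
\end{equation}
More precisely, for each $\eps>0$, the inequality $\|e(k)\|\le\rho(\cS,\cE_k)+\eps$ fails at no more than
\begin{equation}\label{eq:M}
M(\eps)=2|\Sigma|\,\mathcal N\Big(\frac{\delta\eta}{c}\Big)\Big(1+\frac c\eta\Big)\Big(1+\frac{\rho^*}\eta\Big)
\end{equation}
time steps, where $\eta=\tau\eps/10$. If $\bm\psi$ is Lipschitz on $\cX$, then $M(\eps)=O(\eps^{-(n_x+n_u+2)})$ as $\eps\to0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:main}.
\end{proof}

\begin{remark}\label{r:memory}
The controller does not depend on $\eps$. If one tolerance $\eps$ is enough, the update \eqref{eq:update} can be skipped whenever $g_k<\eps/2$. The proof covers this variant. The count \eqref{eq:M} remains valid for that $\eps$, and at most $M(\eps)$ cuts are ever stored.
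\end{remark}

The next theorem combines optimality with a stability estimate of the kind stated in \cite{wang}. For a constant reference and one mode, let $\cD$ be the set of all possible records, namely those with $w\in\cW$ and $\nu=Cv-y_t$, $v\in\cV$. We call a steady pair in $\cS$ \emph{optimal} if it minimizes
\begin{equation*}
\rho_s=\max_{v\in\cV}\|C_yz_s+Cv-y_t\| .
\end{equation*}

\begin{theorem}[Input-to-State Stability]\label{t:iss}
Let Assumptions~\ref{a:bounded}--\ref{a:safe} hold, with a constant reference and one mode. The scaled controller is well defined, satisfies the constraints and gives
\begin{equation}\label{eq:iss}
\|z(k)-z_s\|\le\Delta\max\Big\{\frac{\theta^k}{\delta}\|z(0)-z_s\|,\;2\Gamma\mu(k)\Big\}
\end{equation}
for all $k$. The limit $\alpha_\infty=\lim_k\alpha(k)$ exists, and
\begin{equation}\label{eq:iss-limit}
\limsup_{k\to\infty}\|e(k)\|\le\rho(\cS_{\alpha_\infty},\cE_\infty).
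\end{equation}
The right-hand side equals $\rho^*$ if $\mu(k)>1/(2\Gamma)$ for some $k$. If the steady pair is optimal, it is always at most
\begin{equation}\label{eq:iss-worst}
(1-\alpha_\infty)\rho_s+\alpha_\infty\rho(\cS,\cD)\le\rho(\cS,\cD).
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:iss}.
\end{proof}

\begin{remark}
If $0$ is interior to $\cW$, then \eqref{eq:iss} is an exponential ISS estimate with linear gain. It needs no uniqueness of steady states and no condition on weights. The estimate runs from the initial time and does not forget old errors. Section~\ref{s:forget} shows that this is inherent in \eqref{eq:main}. After a setpoint change, the controller can be initialized again from any state in $\Omega$.
\end{remark}

We now turn to lower bounds. A \emph{causal controller} is any deterministic rule that selects $u(k)$ from the present and past values of $\sigma$, $z$ and $\nu$. It may be nonlinear and have unlimited memory. A nonempty set of records is \emph{connected} if its pairs $(\sigma,\sigma')$ form a strongly connected graph on the modes that appear in it. This always holds for one mode.

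\begin{theorem}[Optimality]\label{t:lower}
Consider the lifted model \eqref{eq:model}--\eqref{eq:error} under Assumption~\ref{a:safe}. Let $\cE$ be connected and let $\sigma(0)$ appear in it.
\begin{enumerate}
\item[(i)] For each $0\le\gamma<\rho(\cS,\cE)$ there is $T$ with the following property. Against any causal controller that keeps $(z,u)\in\cS$, even one designed for $\cE$, some sequence of records in $\cE$ gives $\|e(k)\|>\gamma$ at least once in every $T$ steps.
\item[(ii)] There is a largest safe set $\cS_{\max}$ with margin zero. Statement (i) holds with $\rho(\cS_{\max},\cE)$ for all causal controllers that keep $(z,u)\in\cZ\times\cU$ for all errors in $\cW$. For $\lambda\in(0,1]$, the set $\cS^\lambda=(1-\lambda)\cS_{\max}\oplus\lambda\cS$ is safe with margin $\lambda\delta$, and for every set of records $\cE'$,
\begin{equation}\label{eq:lambda}
\rho(\cS^\lambda,\cE')\le\rho(\cS_{\max},\cE')+\lambda\|C_y\|\operatorname{diam}\cZ .
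\end{equation}
\item[(iii)] For each odd $n_x\ge5$, there are $c_0>0$ and a model with identity lifting, one input, one mode and zero reference, with the following property. For every causal controller and every $\eps\in(0,1/17]$, some error sequence gives $\|e(k)\|>\rho^*+\eps$ at $c_0\eps^{-(n_x-3)/4}$ or more time steps.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:lower}.
\end{proof}

\begin{remark}
Theorems~\ref{t:main} and \ref{t:lower}(i) identify $\rho(\cS,\cE)$ as the exact minimax ultimate error, attained by one controller for all connected $\cE$. By (ii), the restriction to a set with positive margin costs arbitrarily little if $\cS_{\max}$ is available. These lower bounds concern what can be guaranteed from the lifted model and the error set. For identity lifting and $\cV=\{0\}$, every such error sequence comes from a system \eqref{eq:plant}. Further knowledge of $f$ or $\bm\psi$ may permit smaller errors.
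\end{remark}

Errors that occur only during a transient can be forgotten by restarting. Let $\cE_\omega$ be the set of accumulation points of the sequence $d(k)$. It is connected, because eventually only those mode transitions occur that recur infinitely often.

\begin{corollary}\label{c:forget}
Let Assumptions~\ref{a:bounded}--\ref{a:safe} hold, and restart the controller \eqref{eq:mpc}--\eqref{eq:update} at the times $2^j$, $j\ge1$. The constraints remain satisfied. For each closed-loop trajectory and each $\eps>0$, the inequality $\|e(k)\|\le\rho(\cS,\cE_\omega)+\eps$ fails at only $O(\log T)$ of the first $T$ steps.
\end{corollary}

\begin{proof}
Feasibility follows from Theorem~\ref{t:rf}. Fix $t\in(0,\delta]$. Every sufficiently late record $(\sigma,w,\nu,\sigma')$ has a partner $(\sigma,w',\nu',\sigma')\in\cE_\omega$ with $\|w-w'\|\le t$ and $\|\nu-\nu'\|\le t$. Let the sets $\cR_\sigma$ sustain $\gamma$ for $\cE_\omega$, and put $\lambda=t/\delta$. For $z=(1-\lambda)p+\lambda q$ with $p\in\cR_\sigma$ and $q\in\Omega$, choose $u$ as in Lemma~\ref{l:lyapunov}. The successor equals
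\begin{equation*}
(1-\lambda)(Ap+Bu_p+w')+\lambda\Big(Aq+Bu_q+w'+\frac{w-w'}\lambda\Big),
\end{equation*}
and the last bracket lies in $\Omega$ by \eqref{eq:safe}. Hence the sets $(1-\lambda)\cR_\sigma\oplus\lambda\Omega$ sustain $\gamma+\lambda c+t$ for the late records. For small $t$, the radius of these records is therefore at most $\rho(\cS,\cE_\omega)+\eps/2$. By Theorem~\ref{t:main}, each late interval between restarts contains at most $M(\eps/2)$ failures.
\end{proof}

\section{Examples}\label{s:examples}

Consider $y=x=z$ and $z(k+1)=u(k)+w(k)$ with $\cW=[-1,1]$. The set $\cS=[-4,4]\times[-2,2]$ is safe with margin one.

\subsection{Biased Modeling Errors}

Let $y_t=0$, and suppose that the errors lie in an unknown interval $[\underline w,\overline w]\subset(0,1]$. With state weight $Q$, offset weight $S$ and inactive constraints, the controller of \cite{wang} applies $u=Qz/(Q+S)$. Its output then satisfies $\liminf_ky(k)\ge(1+Q/S)\underline w$, for every horizon.

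The input $u=-(\underline w+\overline w)/2$ sustains the level $(\overline w-\underline w)/2$. Theorem~\ref{t:main} thus gives
\begin{equation*}
\limsup_{k\to\infty}|e(k)|\le(\overline w-\underline w)/2,
\end{equation*}
which can be smaller by an arbitrary factor. The same bound holds for any reference with $|y_t|\le1$ and known period $P$, using the mode $k\bmod P$. The values of the reference need not be known in advance.

\subsection{The Limit of Forgetting}\label{s:forget}

Let $y_t=0$, and suppose that a causal controller achieves $y(k)\to0$ whenever the errors are eventually zero. Apply $w=0$ until $|u(k)|\le1/4$, then apply $w(k)=1$, and repeat. This gives $|y|\ge3/4$ infinitely often, although the errors $\{0,1\}$ have radius $1/2$. Hence no controller can combine \eqref{eq:main} with convergence under vanishing errors. For the same reason, the exceptional steps in Corollary~\ref{c:forget} cannot always be finite in number.

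\section{Conclusions}\label{s:conclusion}

Given bounded modeling errors and a convex safe set with positive margin, a Koopman-based predictive controller can attain the minimax ultimate tracking error of the lifted model on that set. It does so by convex optimization, without knowing which errors will occur. For constant references, an exponential ISS estimate can be imposed without losing the minimax worst-case error. Two questions remain open. The best exponent for the number of transient violations lies between the bounds of Theorems~\ref{t:main} and \ref{t:lower}(iii). We also do not know whether \eqref{eq:main} can be attained exactly on $\cS_{\max}$, where the margin may vanish.

\appendices

\section{Proof of Theorem \ref{t:rf}}\label{ap:rf}

We argue by induction on $k$. Suppose that the controller has run up to time $k$, that $x(k)\in\cX$ and $z(k)\in\Omega$, and that $z(k)$ is interior to $\Omega$ if $k\ge1$.

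\textbf{(i) Feasibility.} A level $\gamma$ is feasible in \eqref{eq:mpc} exactly when
\begin{equation*}
F_k(z(k),\gamma)-(\gamma-\ell_k)\le0 .
\end{equation*}
The left-hand side is continuous and strictly decreasing in $\gamma$. It is nonnegative at $\ell_k$ and tends to $-\infty$. Hence $\gamma_k$ is its unique zero, and
\begin{equation}\label{eq:root}
F_k(z(k),\gamma_k)=g_k\ge0 .
\end{equation}
An associated input exists by compactness. Constraint \eqref{eq:mpc-error} gives $\|e(k)\|\le\ell_k+2g_k$. Assumption~\ref{a:bounded} and \eqref{eq:safe} give $z(k+1)\oplus\delta\ball\subseteq\Omega$ and $x(k+1)\in C_x\cZ\oplus\cV\subseteq\cX$.

\textbf{(ii) Validity of the cuts.} For $k\ge1$, the convex function $F_k$ has a subgradient at the interior point $(z(k),\gamma_k)$. For $1\le i\le k$, we have $z(i)=m_{i-1}+w(i-1)$. Thus \eqref{eq:root} and the subgradient inequality give
\begin{equation}\label{eq:minorant}
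L_i(m,\gamma)\le F_i(m+w(i-1),\gamma)
\end{equation}
for all $m\in\Omega\ominus\cW$ and all $\gamma$.

Fix a level $\bar\gamma$ that is sustainable for $(\cS,\cE_k)$, with the functions $V_\sigma$ and $\bar J_\sigma$ of Lemma~\ref{l:lyapunov}. We claim that
\begin{equation}\label{eq:below}
J^i_\sigma(m,\bar\gamma)\le\bar J_\sigma(m),\qquad m\in\Omega\ominus\cW,\ \sigma\in\Sigma,
\end{equation}
for $1\le i\le k+1$. This holds for $i=1$, since $\bar J_\sigma\ge0$. If it holds for some $i\le k$, then \eqref{eq:decrease} gives
\begin{equation*}
F_i(z,\bar\gamma)\le\max\{\|C_yz+\nu(i)\|-\bar\gamma,\;V_{\sigma(i)}(z)\}
\end{equation*}
on $\Omega$. As $d(i-1)\in\cE_k$, it follows from \eqref{eq:minorant} that
\begin{equation}\label{eq:cutbound}
L_i(m,\bar\gamma)\le\bar J_{\sigma(i-1)}(m)\le c .
\end{equation}
This proves \eqref{eq:below} for $i+1$.

\textbf{(iii) The lower bound.} Let $k\ge1$. By \eqref{eq:safe}, we have $m_{k-1}\oplus\delta\ball\subseteq\Omega\ominus\cW$. Maximizing the left-hand side of \eqref{eq:cutbound} over this ball, with $i=k$, yields
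\begin{equation*}
g_k+\delta\|a_k\|+b_k(\gamma_k-\bar\gamma)\le c .
\end{equation*}
By induction, $\ell_k\le\bar\gamma$. The closed set in \eqref{eq:ell} therefore contains $\bar\gamma$, so $\ell_{k+1}$ exists and is at most $\bar\gamma$. Taking the infimum over $\bar\gamma$ gives $\ell_{k+1}\le\rho(\cS,\cE_k)\le\rho(\cS,\cE_{k+1})$.

The same proof applies if some updates are skipped. \qed

\section{Proof of Theorem \ref{t:main}}\label{ap:main}

Call a time $k$ \emph{bad} if $g_k\ge\eps/2$. By \eqref{eq:certificate}, it suffices to show that at most $M(\eps)$ times are bad. Only updates made at bad times will be used, which also proves Remark~\ref{r:memory}.

\textbf{(i) Epochs and classes.} The sequence $\ell_k$ is nondecreasing in $[0,\rho^*]$. Time therefore splits into at most $1+\rho^*/\eta$ intervals, called epochs, on which $\lfloor\ell_k/\eta\rfloor$ is constant. Let $I$ be a finite interval of times inside one epoch. There is $\bar\ell$ with $\bar\ell-\eta\le\ell_k<\bar\ell$ on $I$. For $k\in I$, define
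\begin{equation*}
\xi_k=\max\{\gamma_k,\ell_k+\eps/2\}-\bar\ell .
\end{equation*}
Since $\eta\le\eps/20$, we have
\begin{equation}\label{eq:xi}
\xi_k\ge\tfrac9{20}\eps,\qquad\gamma_k\le\xi_k+\bar\ell,\qquad g_k\le\xi_k+\eta .
\end{equation}

Partition the set \eqref{eq:P} into at most $\mathcal N(\delta\eta/c)$ cells of diameter at most $\delta\eta/c$. The \emph{class} of a time $i$ consists of its parity, the mode $\sigma(i)$ and the cell containing $m_i$. There are at most $K=2|\Sigma|\mathcal N(\delta\eta/c)$ classes.

\textbf{(ii) Two visits to one class.} Let $i<k$ be times in $I$ of the same class. Then $k\ge i+2$, so $i+1\in I$. We claim that
\begin{equation}\label{eq:key}
\frac1{\xi_{i+1}}-\frac1{\xi_k}\ge
\begin{cases}2\tau/(5c),&i+1\text{ bad},\\0,&\text{otherwise}.\end{cases}
\end{equation}

\textbf{Case a):} If $i+1$ is not bad, then $\xi_{i+1}=\ell_{i+1}+\eps/2-\bar\ell$. This is at most $\xi_k$, because $\ell_{i+1}\le\ell_k$.

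\textbf{Case b):} Let $i+1$ be bad, and write $\xi=\xi_{i+1}$, $a=a_{i+1}$ and $b=b_{i+1}$. Then $\xi=\gamma_{i+1}-\bar\ell\le g_{i+1}$. Also $\ell_{i+2}\le\ell_k<\bar\ell$, so $\gamma_{i+1}-\ell_{i+2}\ge\xi$. The update \eqref{eq:ell} at time $i+1$ now gives
\begin{equation}\label{eq:slopes}
(1+b)\xi+\delta\|a\|\le c .
\end{equation}
In particular, $\xi\le c$ and $\|a\|\le c/\delta$. As $m_i$ and $m_k$ share a cell, $|a^\top(m_k-m_i)|\le\eta$.

The cut $L_{i+1}$ is part of $J^k_{\sigma(k)}$, since $\sigma(k)=\sigma(i)$ and $k\ge i+2$. Constraint \eqref{eq:mpc-terminal} at time $k$ and \eqref{eq:xi} imply
\begin{align*}
\theta\xi_k+\eta&\ge\theta g_k\ge L_{i+1}(m_k,\gamma_k)\\
&\ge\xi-\eta-b(\xi_k-\xi).
\end{align*}
Rearranging and using $2\eta=\tau\eps/5\le\tau\xi/2$, we obtain
\begin{equation*}
(\theta+b)(\xi_k-\xi)\ge\tau\xi-2\eta\ge\tau\xi/2 .
\end{equation*}
By \eqref{eq:slopes}, $0<\theta+b\le c/\xi$. Hence $\xi_k\ge\xi+\tau\xi^2/(2c)$, and
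\begin{equation*}
\frac1\xi-\frac1{\xi_k}\ge\frac{\tau/(2c)}{1+\tau\xi/(2c)}\ge\frac{2\tau}{5c},
\end{equation*}
where we used $\tau\le1/2$ and $\xi\le c$. This proves \eqref{eq:key}.

\textbf{(iii) Counting.} Let $I'$ be the set of $i\in I$ that are followed in $I$ by a time of the same class, and let $n(i)$ be the first such time. Then $|I\setminus I'|\le K$. The maps $i\mapsto i+1$ and $i\mapsto n(i)$ are both injective from $I'$ into $I$, so each of them misses at most $K$ elements of $I$. By \eqref{eq:xi},
\begin{equation*}
\sum_{i\in I'}\Big(\frac1{\xi_{i+1}}-\frac1{\xi_{n(i)}}\Big)
\le\sum_{k\in I\setminus n(I')}\frac1{\xi_k}\le\frac{20K}{9\eps}.
\end{equation*}
By \eqref{eq:key}, the number of $i\in I'$ for which $i+1$ is bad is at most $50Kc/(9\tau\eps)\le Kc/\eta$. At most $K$ times in $I$ are not of the form $i+1$ with $i\in I'$. Thus $I$ contains at most $K(1+c/\eta)$ bad times.

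This bound does not depend on the length of $I$, so it holds for the whole epoch. Multiplying by the number of epochs gives \eqref{eq:M}. Since $\eps$ is arbitrary, \eqref{eq:main} follows. \qed

\section{Proof of Theorem \ref{t:iss}}\label{ap:iss}

\textbf{(i) Steady pairs.} Let $\cR$ sustain $\gamma$ for $(\cS,\cD)$. Start in $\cR$ and follow the inputs of Definition~\ref{d:radius} with $w=0$. The trajectory is bounded, so any accumulation point of its time averages is a steady pair in $\cS$. By convexity, this pair has $\rho_s\le\gamma$. The set of steady pairs is compact, so an optimal pair exists, and it satisfies $\rho_s\le\rho(\cS,\cD)$.

\textbf{(ii) Feasibility and \eqref{eq:iss}.} Let $\Omega_\alpha=(1-\alpha)z_s\oplus\alpha\Omega$. The sets $\cS_\alpha\subseteq\cS$ and $\Omega_\alpha$ increase with $\alpha$. Scaling \eqref{eq:safe} shows that $\cS_\alpha$ is safe with margin $\alpha\delta$ for the error set $\alpha\cW$. Since $0\in\cW$, we also have $z_s\oplus\delta\ball\subseteq\Omega$, and hence $z(0)\in\Omega_{\alpha(0)}$.

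Suppose that $(z(k),u(k))\in\cS_{\alpha(k)}$, and put $\alpha'=\max\{\alpha(k),\beta(k+1)\}$. As $\beta\ge\mu$, we have $w(k)\in\alpha'\cW$. Therefore $z(k+1)\oplus\alpha'\delta\ball\subseteq\Omega_{\alpha'}$. Lemma~\ref{l:geometry}, applied to the scaled set with $p=z_s$, gives
\begin{equation*}
z(k+1)\in\Omega_{\theta\alpha'}\subseteq\Omega_{\alpha(k+1)} .
\end{equation*}
This is trivial if $\alpha'=0$. If $\alpha(k+1)=\alpha(k)$, then $w(k)\in\alpha(k)\cW$. All errors within a run at a fixed scale $\alpha>0$ thus lie in $\alpha\cW$. Appendices~\ref{ap:rf} and \ref{ap:main} use the error bound only along the trajectory, so they apply to each such run. This proves feasibility. Finally, $\|z(k)-z_s\|\le\alpha(k)\Delta$ and $\beta(k)\le2\Gamma\mu(k)$ give \eqref{eq:iss}.

\textbf{(iii) Ultimate bound.} If $w(k)=0$ for all $k$, then $\alpha_\infty=0$ and $z(k)\to z_s$. In this case \eqref{eq:iss-limit} holds because $\rho(\cS_0,\cE_\infty)=\sup_{k\ge1}\|C_yz_s+\nu(k)\|$.

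Otherwise, $\beta(k)$ becomes positive and can afterwards increase only finitely often. Hence $\alpha(k)=\alpha_\infty>0$ from some time on, and Theorem~\ref{t:main} applied to the last run gives \eqref{eq:iss-limit}. If $\Gamma\mu(k)>1/2$, then $\beta(k)=1$ and $\alpha_\infty=1$.

All errors lie in $\alpha_\infty\cW$. With $\cR$ and $\gamma$ as in (i), the set $(1-\alpha_\infty)z_s\oplus\alpha_\infty\cR$ sustains $(1-\alpha_\infty)\rho_s+\alpha_\infty\gamma$ for $(\cS_{\alpha_\infty},\cE_\infty)$. To see this, scale the inputs in the same way and use convexity of the norm. Together with (i), this proves \eqref{eq:iss-worst}. \qed

\section{Proof of Theorem \ref{t:lower}}\label{ap:lower}

\textbf{(i) Controllers confined to $\cS$.} Put $\cR^0_\sigma=\Omega$. Let $\cR^{j+1}_\sigma$ consist of those $z$ for which some $u$ with $(z,u)\in\cS$ gives
\begin{equation*}
z^+\in\cR^j_{\sigma'},\qquad\|C_yz^++\nu\|\le\gamma
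\end{equation*}
for all $(\sigma,w,\nu,\sigma')\in\cE$. These sets are compact and decrease with $j$.

Suppose that none of them is empty. Then the sets $\bigcap_j\cR^j_\sigma$ are nonempty. At each of their points, the sets of admissible inputs are nonempty, compact and decreasing in $j$, so they have a common element. Thus $\gamma$ is sustainable, a contradiction. Hence $\cR^j_{\bar\sigma}=\emptyset$ for some $j$ and $\bar\sigma$, and $\bar\sigma$ necessarily appears in $\cE$.

By connectedness, fewer than $|\Sigma|$ records lead from the current mode to $\bar\sigma$. Whenever $z\notin\cR^{i+1}_\sigma$, each admissible input has a record that either gives an error above $\gamma$ or gives $z^+\notin\cR^i_{\sigma'}$. The second alternative is impossible for $i=0$, by \eqref{eq:safe}. An error above $\gamma$ is therefore forced within $j$ further steps. Repeating this proves (i) with $T=j+|\Sigma|$. The margin was not used.

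\textbf{(ii) All safe controllers.} Among subsets of $\cZ\times\cU$, property \eqref{eq:safe} with $\delta=0$ is preserved by unions and convex hulls. By compactness, it is also preserved by closures. The union $\cS_{\max}$ of all subsets with this property is therefore compact, convex and safe.

Suppose that a controller keeps $(z,u)\in\cZ\times\cU$ for all errors in $\cW$. The set of all pairs that it can generate has this property, so it lies in $\cS_{\max}$. Part (i) thus applies with $\cS_{\max}$.

Taking convex combinations in \eqref{eq:safe} shows that $\cS^\lambda$ has margin $\lambda\delta$. If the sets $\cR_\sigma$ sustain $\gamma$ in $\cS_{\max}$, then the sets $(1-\lambda)\cR_\sigma\oplus\lambda\Omega$ sustain $\gamma+\lambda\|C_y\|\operatorname{diam}\cZ$ in $\cS^\lambda$. This gives \eqref{eq:lambda}.

\textbf{(iii) Transient violations.} Write $n_x=2n+1$ and $z=(z_1,z_2,z_3)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$. Consider
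\begin{equation*}
z_1^+=w_1,\qquad z_2^+=z_1+w_2,\qquad z_3^+=u+w_3,
\end{equation*}
with $y=(z_2,z_3)$, $\cW=\ball\times\ball\times[-1,1]$ and $\cV=\{0\}$. Take $\cX=\cZ=2\ball\times4\ball\times[-3,3]$ and $\cU=[-1,1]$. Then $\cS=\cZ\times\cU$ is safe with margin one.

Let $t=\sqrt{17\eps}\le1$, and let $p_0,\dots,p_{N-1}$ be a maximal family of unit vectors in $\mathbb R^n$ with mutual distances at least $t$. The caps of radius $t$ around them cover the sphere. Comparing areas gives $N\ge c_0\eps^{-(n-1)/2}$, with $c_0>0$ depending only on $n$. For $i<N$, apply
\begin{equation*}
w(2i)=(p_i,0,0),\qquad w(2i+1)=(0,p_i,h_i),
\end{equation*}
where $h_i=\pm t/2$ is chosen so that $h_iu(2i+1)\ge0$. Afterwards, apply $w=0$. Then
\begin{equation*}
\|y(2i+2)\|^2\ge4+t^2/4>(2+\eps)^2,\qquad i<N .
\end{equation*}

It remains to show that $\rho^*\le2$. Let $\cR$ consist of the $z\in\cZ$ with $z_1\in\{0,p_0,\dots,p_{N-1}\}$. Use $u=-h_i$ if $z_1=p_i$, and $u=0$ if $z_1=0$. Every error above keeps the state in $\cR$. If $z_1=p_i$ and $w=(0,p_j,h_j)$, then
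\begin{equation*}
\|y^+\|^2=4-\|p_i-p_j\|^2+(h_j-h_i)^2\le4 .
\end{equation*}
In all other cases $\|y^+\|^2\le1+t^2/4$. Hence the level $2$ is sustainable. Since $(n-1)/2=(n_x-3)/4$, the claim follows. \qed

\end{document}
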